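\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\title{When Can Extremum Seeking Keep a Soaring Bird Aloft?\\ A Necessary and Sufficient Condition for Stable Roll-Only Cycles and the Sharp Thin-Shear Wind Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eisa and Pokhrel proposed that dynamic soaring can be carried out by an extremum seeking law of minimal complexity: the roll rate is $Ju_1(t)+u_2(t)$, where $J$ is the sensed energy gain and $u_1,u_2$ are periodic dither signals with zero mean. Their evidence was a simulation of one cycle. We determine exactly when some choice of dithers gives this law a locally exponentially stable soaring cycle. We use the point-mass model with constant lift coefficient and no roll rate limit, in any analytic, non-affine wind profile with positive shear. Such dithers exist if and only if there is a sustained flight, under any control, that keeps some lift in reserve and along which an explicit contraction rate has positive mean. The last condition holds for all flights that climb windward and descend leeward, and sufficient roll damping removes it. The stable cycles reach the same supremum as these flights for the long-time mean of every continuous function of altitude and air velocity. We also show that an unpowered glider cannot stay aloft in a wind profile whose total variation is less than $108^{1/4}$ times its still-air sink rate. For glide ratios of at least three, the law soars above this threshold in all sufficiently thin shear layers. The dithers are designed from a nominal model. However, in a sufficiently thin exponential profile, one fixed pair works for every wind strength beyond any prescribed value above the threshold.
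\end{abstract}

\section{Introduction}
\subsection{Sustained flight of soaring birds}
An albatross can fly for hours with almost no flapping. It climbs into the wind, turns, descends with the wind and turns again. Because the wind grows with height, this maneuver recovers the energy lost to drag. It is called dynamic soaring (DS), and its mechanical explanation goes back to Rayleigh \cite{Rayleigh}. Most later work treats DS as an optimal control problem and computes a cycle numerically from a model of the bird and the wind; see \cite{Sachs,BTS} and the review \cite{Mir}. Such a computation shows that a cycle exists. It leaves open how little a bird needs to sense and compute in order to stay on it.

\subsection{Motivation: can one sensed signal and the roll angle be enough?}
Eisa and Pokhrel \cite{EP} hypothesized that very little is needed. They fixed the lift coefficient and drove the roll angle $\phi$ by the control-affine extremum seeking control (ESC) law
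\begin{equation}\label{eq:EP}
\dot\phi=J\,u_1(t)+u_2(t).
\end{equation}
Here $J$ is the instantaneous energy gain from the wind, and the dithers $u_1,u_2$ are periodic with zero mean. The law has no observer and receives no separate measurement of altitude, heading or attitude. With tuned dithers, it closely reproduced a numerically optimal trajectory over one cycle.

Related evidence has accumulated. Filter-based ESC structures, with a stability analysis, are studied in \cite{PE}, also in the setting of one cycle. An ESC law for the lift coefficient reproduces windward climbs in \cite{MKE}, and learned feedback from local sensing produces soaring in the simulations of \cite{Chen}. To our knowledge, no theorem says that \eqref{eq:EP} can keep a bird aloft for all time in even one wind. Nor is it known how much performance the law loses, or how much extra wind it needs, compared with optimal control.

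The usual explanation of control-affine ESC \cite{Durr} does not settle these questions. It obtains a gradient from the Lie bracket of the two dithered vector fields. Here these fields are $J\partial_\phi$ and $\partial_\phi$, and their bracket vanishes because $J$ does not depend on $\phi$. Moreover, the target is a periodic orbit in five dimensions, and it has to be stabilized through a single gain.

\subsection{Contribution and organization of this paper}
We work with the model of \cite{EP}, in any analytic, non-affine wind profile with positive shear. Our main result is Theorem~\ref{thm:main}. The law \eqref{eq:EP} has a locally exponentially stable cycle, for some dithers, if and only if there is a sustained flight with lift in reserve along which
\[
\lambda=\frac{3D}{mV}+\frac{J}{V^2\cos^2\gamma}
\]
has positive mean. Here $D$ is the drag, $m$ the mass, $V$ the airspeed and $\gamma$ the flight path angle. The comparison flight need not be periodic, and its control may use complete knowledge of the state and the wind. Stable ESC cycles match the best long-time performance of all such flights. We also find the best possible decay rate, and show that roll damping removes the condition on $\lambda$.

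Theorem~\ref{thm:wind} determines the wind that is needed. Below $W_*=108^{1/4}v_s$, where $v_s$ is the still-air sink rate, every glider trajectory descends without bound. Above $W_*$, and for glide ratios of at least three, \eqref{eq:EP} soars in every sufficiently thin shear layer of a given shape. The constant $108^{1/4}=3^{3/4}\sqrt2$ is due to Bousquet, Triantafyllou and Slotine \cite{BTS}. They derived it in a planar approximation, in the limit of infinite glide ratio, and identified the shallow crosswind arcs that we use. What is new is that, expressed through $v_s$, the threshold is exact at finite glide ratio, bounds all three-dimensional trajectories, and is reached by a stable feedback. Corollary~\ref{cor:universal} gives one pair of dithers that works over an unbounded range of wind strengths in thin exponential and logistic layers.

These are existence results, and the stability is local. The dithers are designed from a nominal model, and we do not bound their size, their period or the roll rate. We make no claim about the particular sinusoids used in \cite{EP}.

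Section~\ref{sec:model} formulates the problem. Section~\ref{sec:gct} contains the geometric control analysis. Section~\ref{sec:esc} states and proves the main results and relates them to other approaches. Two calculations are given in the appendices.

\section{Problem Formulation of Dynamic Soaring}\label{sec:model}
\subsection{Modeling of wind shear}
The wind at altitude $z$ is $-W(z)\bm e_y$. Unless stated otherwise, we assume:
\begin{itemize}
\item[(W)] $W$ is real analytic on an open interval $Z$, with $W'>0$ and $W''\not\equiv0$.
\end{itemize}
This covers the logistic profile $W_0/(1+e^{-z/\delta})$ of \cite{BTS,EP}, the logarithmic profile, and the exponential profile $W_0(1-e^{-z/\delta})$ on $z>0$.

\subsection{Flight dynamics model}
Let $\bm v=V(\cos\gamma\cos\psi,\cos\gamma\sin\psi,\sin\gamma)$ be the air velocity, where $\psi$ is the heading. Let $\bm e_\gamma,\bm e_\psi$ be the unit vectors of increasing $\gamma,\psi$. The horizontal position does not enter the dynamics, so the state is $q=(z,\bm v)$. It lies in the connected manifold $\mathbb M=Z\times\{\bm v:(v_x,v_y)\ne0\}$. The equations of motion are
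\begin{equation}\label{eq:dyn}
\dot z=v_z,\qquad \dot{\bm v}=\bm a-g\bm e_z+W'(z)v_z\bm e_y,\qquad
\bm a=-k_DV\bm v+V^2(\ell_1\bm e_\gamma+\ell_2\bm e_\psi).
\end{equation}
We abbreviate them as $\dot q=F_0+\ell_1F_1+\ell_2F_2$. The roll-only model of \cite{EP} is the case
\begin{equation}\label{eq:roll}
\ell=k_L(\cos\phi,\sin\phi),
\end{equation}
which we write as $\dot q=F(q,\phi)$. The positive constants are $k_L=\rho SC_L/2m$ and $k_D=\rho SC_D/2m$, with air density $\rho$, wing area $S$, and lift and drag coefficients $C_L,C_D$.

The specific energy $E=V^2/2+gz$ satisfies
\begin{equation}\label{eq:energy}
\dot E=J-k_DV^3,\qquad J=W'(z)v_yv_z .
\end{equation}
This $J$ is the measured signal of \cite{EP} up to a constant factor, which can be absorbed in $u_1$. Differentiating the horizontal airspeed $V\cos\gamma$ along \eqref{eq:dyn} gives a second expression for the contraction rate:
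\begin{equation}\label{eq:lambda}
\lambda(q):=3k_DV+W'\tan\gamma\sin\psi
=4k_DV+\ell_1V\tan\gamma+\frac{d}{dt}\log(V\cos\gamma).
\end{equation}

\subsection{Optimal control and extremum seeking formulations}
Fix an open flight envelope $\mathcal E\subset\mathbb M$, which encodes any path constraints, and a roll limit $\phi_{\max}\in(0,\pi]$. The interior of the convex hull of the available lifts \eqref{eq:roll} is
\[
\mathcal D=\{\ell\in\R^2:\ |\ell|<k_L,\ \ell_1>k_L\cos\phi_{\max}\}.
\]

\begin{definition}[flights]\leavevmode
\begin{enumerate}[label=D1.\arabic*,leftmargin=*]
\item A \emph{flight} is a solution of \eqref{eq:dyn} with bounded measurable $\ell$. It is \emph{roll-only} if \eqref{eq:roll} holds with $\sup|\phi|<\phi_{\max}$.
\item A flight has \emph{reserve} if $\ell$ stays in a compact subset of $\mathcal D$.
\item A flight is \emph{sustained} if it is defined for all $t\ge0$ and stays in a compact subset of $\mathcal E$. For continuous $h:\mathcal E\to\R$, we then put $\av h=\liminf_{t\to\infty}t^{-1}\int_0^th(q(s))\,ds$.
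\end{enumerate}
\end{definition}

For example, let $\phi_{\max}=\pi$. Then every flight of a bird with the same $k_D$ and any smaller lift constant has reserve. The optimal control problem is to maximize $\av h$. The choice $h=J$ gives the energy gain, and $h=v_x$ gives the crosswind travel speed.

We allow a damping constant $\sigma\ge0$ in the ESC system:
\begin{equation}\label{eq:closed}
\dot q=F(q,\phi),\qquad \dot\phi=-\sigma\phi+J(q)u_1(t)+u_2(t).
\end{equation}
The law \eqref{eq:EP} is the case $\sigma=0$.

\begin{definition}[stable ESC cycles]\leavevmode
\begin{enumerate}[label=D2.\arabic*,leftmargin=*]
\item Dithers $u_1,u_2$ are \emph{admissible} if they are bounded and measurable, have a common period $T$, and have zero mean. This is assumption A3 of \cite{EP}.
\item A \emph{stable ESC cycle} is a $T$-periodic solution of \eqref{eq:closed}, for some admissible dithers, with $q\in\mathcal E$ and $|\phi|<\phi_{\max}$, whose monodromy matrix has spectral radius $e^{-rT}<1$. We call $r$ its \emph{decay rate}.
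\end{enumerate}
\end{definition}

Every solution that starts near a stable ESC cycle remains in the envelope for all time and converges to the cycle exponentially.

\section{Geometric Control Analysis of Dynamic Soaring}\label{sec:gct}
\subsection{What a single periodic gain can do}
In a moving frame, the linearization of \eqref{eq:closed} has the form $\dot X=u_1(t)N(t)X$ with $N$ of rank one. We first study such systems.

Let $I$ be a bounded open interval. Let $B(t)$ be a column vector and $C(t)$ a row vector in $\R^5$, both real analytic on $I$. In this subsection, primes denote time derivatives. Put $N=BC$ and assume
\begin{equation}\label{eq:hyp}
CB\equiv0,\qquad \kappa:=C'B\ne0\ \text{on }I,\qquad
\operatorname{span}_{t\in I}B(t)=\R^5=\operatorname{span}_{t\in I}C(t)^T .
\end{equation}
By analyticity, the spanning conditions hold on every subinterval.

\begin{proposition}\label{prop:gain}
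Assume \eqref{eq:hyp}. Let $j:I\to\R$ be smooth with $j'\ne0$, and let $\mu\in\R^2$. Consider the gains $k\in C_c^\infty(I)$ with $\int k\,(1,j)\,dt=\mu$. The transition matrices of $\dot X=kNX$ across $I$ for these gains are dense in $SL_5(\R)$.
\end{proposition}

After changing the signs of $C$, $k$ and $\mu$ if necessary, we may assume $\kappa>0$. A narrow pulse of $k$ at time $t$ with integral $a$ acts, in the limit, as the \emph{kick} $e^{aN(t)}=\Id+aN(t)$. The next lemma is the main step. Appendix~\ref{app:mean} deduces Proposition~\ref{prop:gain} from it. The proof adapts the Lie saturation method of Jurdjevic and Kupka, described in \cite{Jurdjevic}.

\begin{lemma}\label{lem:kicks}
The ordered products $(\Id+a_nN(t_n))\cdots(\Id+a_1N(t_1))$, with $t_1<\dots<t_n$ in $I$, are dense in $SL_5(\R)$.
\end{lemma}

\begin{proof}
Let $R(s,t)$ be the closure of the set of ordered products with all times in $(s,t)$. It contains $\Id$, and $R(t,r)R(s,t)\subset R(s,r)$. Let $\mathcal S$ be the set of smooth maps $G:I\to SL_5(\R)$ such that $G(t)\in R(t,r)$ whenever $t<r$ in $I$.

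The set $\mathcal S$ contains every smooth pointwise limit of its elements. It is also closed under pointwise products, since $G_2(t+h)G_1(t)\in R(t,r)$ for small $h>0$. Define
\[
\mathcal L=\{Y\in C^\infty(I,\mathfrak{sl}_5):\ e^{aY}\in\mathcal S\text{ for all }a\in\R\}.
\]
The defining condition is pointwise, so $\mathcal L$ is closed under multiplication by smooth functions. The Trotter product and commutator formulas show that it is a Lie algebra. It contains $N$. Let $\mathcal G\subset\mathcal S$ be the group generated by the $e^Y$ with $Y\in\mathcal L$. Conjugation by $\mathcal G$ preserves $\mathcal L$.

\emph{Step 1: a rule for new directions.} Let $G_s\in\mathcal G$, $Y_s\in\mathcal L$ and $c_s\to+\infty$, and put $Q_s=G_s'G_s^{-1}+Y_s$. Suppose that $Q_s/c_s$ converges locally uniformly to a smooth $Q$. We claim that $e^{\alpha Q}\in\mathcal S$ for every smooth function $\alpha\ge0$.

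For $0<h_1<h$, we have $G_s(t)^{-1}e^{hY_s(t)}\in R(t,t+h_1)$ and $G_s(t+h_1)\in R(t+h_1,t+h)$. Letting $h_1\uparrow h$ gives
\[
R(t,t+h)\ni G_s(t+h)G_s(t)^{-1}e^{hY_s(t)}=\Id+hQ_s(t)+O(h^2).
\]
Keep $s$ fixed and multiply over finer and finer partitions. This shows that the transition matrix of $\dot X=Q_sX$ across $[t,r]$ lies in $R(t,r)$. Now use the interval $[t,t+\alpha(t)/c_s]$ and let $c_s\to\infty$. The claim follows.

\emph{Step 2: if $M\in\mathcal L$ has rank one everywhere, then $M'\in\mathcal L$.} Since $M$ is traceless, $M^2=0$. Writing $M$ locally as a column times a row shows that $M'M$ is a smooth multiple of $M$. For $G_s=\Id+sM$ we have $G_s'G_s^{-1}=sM'-s^2M'M$. Apply Step 1 with $Y_s=s^2M'M$ and $c_s=|s|$, letting $s\to+\infty$ and $s\to-\infty$.

\emph{Step 3: a copy of $\mathfrak{sl}_2$.} By Step 2, $N'=B'C+BC'\in\mathcal L$. This matrix has rank at most two, and $N'B=\kappa B$, $CN'=-\kappa C$. Hence $N'=\kappa(P_+-P_-)$, with smooth spectral projections
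\[
P_+=B\tilde C,\qquad P_-=\tilde BC,\qquad \tilde CB=C\tilde B=1,\qquad \tilde C\tilde B=0 .
\]
Take $G_s=s^{-1}P_++sP_-+(\Id-P_+-P_-)\in\mathcal G$. As $s\to\infty$,
\[
s^{-2}G_s'G_s^{-1}\to P_-'P_+=\kappa\tilde N,\qquad \tilde N:=\tilde B\tilde C .
\]
By Step 1, $e^{\tilde N}\in\mathcal S$. The element $G_0=e^{-N}e^{\tilde N}e^{-N}\in\mathcal S$ sends $B$ to $\tilde B$ and $\tilde B$ to $-B$. It is the identity on $\ker C\cap\ker\tilde C$. Thus $G_0^{-1}=G_0^3\in\mathcal S$, and so $\tilde N=-G_0NG_0^{-1}\in\mathcal L$. Note that $[[N,\tilde N],N]=2N$.

\emph{Step 4: a Lie algebra independent of time.} Let $\mathfrak p_t$ be the span of the values at $t$ of all $M=GNG^{-1}$, $G\in\mathcal G$. Its elements are values of elements of $\mathcal L$. Conjugating by $e^{aY}$ and differentiating in $a$ gives
\begin{equation}\label{eq:ideal}
[Y(t),\mathfrak p_t]\subset\mathfrak p_t\qquad(Y\in\mathcal L).
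\end{equation}
In particular, $\mathfrak p_t$ is a Lie algebra.

For $M=GNG^{-1}$, put $\tilde M=G\tilde NG^{-1}$ and $H=[M,\tilde M]$. Then $H(t)\in\mathfrak p_t$. By Step 2, $M'$, $\tilde M'$ and hence $H'$ lie in $\mathcal L$. Differentiating $2M=[H,M]$ and using \eqref{eq:ideal} gives $M'(t)\in\mathfrak p_t$.

Near a time where $\dim\mathfrak p_t$ is maximal, finitely many of the $M$ form a basis of $\mathfrak p_t$. Their derivatives lie in their span, so $\mathfrak p_t$ is a constant algebra $\mathfrak p$ on some subinterval $I_0$. By analyticity, $N(t)\in\mathfrak p$ for all $t\in I$.

\emph{Step 5: $\mathfrak p=\mathfrak{sl}_5(\R)$.} Suppose that a $\mathfrak p$-invariant subspace of $\mathbb C^5$ contains $\xi\ne0$. Then $C(t)\xi\ne0$ except at isolated times, so the subspace contains every $B(t)$. Hence $\mathfrak p\otimes\mathbb C$ acts irreducibly.

We now use Cartan's classification of the irreducible linear Lie algebras of infinite type \cite{GQS}. It says that an irreducible Lie subalgebra of $\mathfrak{gl}_n(\mathbb C)$ containing a matrix of rank one is $\mathfrak{gl}_n$ or $\mathfrak{sl}_n$ or, for even $n$, a symplectic or conformal symplectic algebra. Since $n=5$ and $\mathfrak p$ is traceless, $\mathfrak p=\mathfrak{sl}_5(\R)$.

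Exponentials generate $SL_5(\R)$. So for $t\in I_0$, every element of $SL_5(\R)$ equals $G(t)$ for some $G\in\mathcal G$, and therefore lies in $R(t,r)$.
\end{proof}

\subsection{Controllability and observability of dynamic soaring from the energy gain}
Along a roll-only flight on a compact time interval, define
\begin{equation}\label{eq:lin}
A(t)=\begin{pmatrix}\partial_qF&\partial_\phi F\\0&-\sigma\end{pmatrix},\qquad
b=\begin{pmatrix}0\\1\end{pmatrix},\qquad c(t)=(dJ,\ 0).
\end{equation}
Then $cb=0$ and $cAb=\partial_\phi(dJ\cdot F)$. The pair $(A,b)$ is controllable on the interval if and only if $(\partial_qF,\partial_\phi F)$ is. Indeed, both conditions say that no nonzero solution of $\dot p=-p\,\partial_qF$ has $p\,\partial_\phi F\equiv0$. The pair $(A,c)$ is observable if no nonzero solution of $\dot\xi=A\xi$ has $c\xi\equiv0$.

\begin{definition}[regular arcs]
A \emph{regular arc} is a roll-only flight on a compact interval, with polynomial $\phi(t)$, such that \eqref{eq:lin} is controllable and observable, and $\dot J\ne0$ and $cAb\ne0$ at the initial time.
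\end{definition}

\begin{lemma}\label{lem:arc}
There is an open dense set $\mathcal O\subset\mathbb M$ such that regular arcs of arbitrarily small duration and diameter start at every point of $\mathcal O$.
\end{lemma}

\begin{proof}
For functions on $\mathbb M$, put $\Gamma(h_1,h_2)=(F_1h_1)(F_1h_2)+(F_2h_1)(F_2h_2)$. Let $J_1=\Gamma(J,J)$ and $J_2=\Gamma(J,J_1)$. Let $\mathcal O$ be the set where $J_1v_xv_z\ne0$ and the differentials of $J,J_1,J_2,F_0J$ are independent. By Appendix~\ref{app:rank} and analyticity, it is open and dense. Fix $q_1\in\mathcal O$ and a small open ball around it in $\mathcal O$. Consider piecewise constant rolls, of duration less than a given bound, whose flights from $q_1$ stay in this ball.

\emph{Observability.} On $\mathbb M\times\R$, with last coordinate $\eta$, consider the vector fields $f_\theta=(F(q,\theta+\eta),-\sigma\eta)$ for $|\theta|<\phi_{\max}$. Along $\eta=0$, their variational equation is $\dot\xi=A\xi$ with $\phi=\theta$. Their linear span contains
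\[
X_0=F_0-\sigma\eta\partial_\eta,\qquad X_1=\cos\eta\,F_1+\sin\eta\,F_2,\qquad X_2=-\sin\eta\,F_1+\cos\eta\,F_2 .
\]
Let $\mathcal A$ be the algebra of functions generated by $J$ and its iterated derivatives along the $f_\theta$. The formula for $\Gamma$ is unchanged when $F_1,F_2$ are replaced by $X_1,X_2$. So $\mathcal A$ contains $J,J_1,J_2,F_0J$, which depend only on $q$. It also contains $X_1J$ and $X_2J$, whose $\eta$-derivatives have squares summing to $J_1$. Hence the differentials of $\mathcal A$ have rank five on $\mathcal O\times\{0\}$.

Choose a roll for which the space of solutions with $c\xi\equiv0$ has least dimension. Suppose that this space contains $\xi\ne0$. By minimality, $c\xi$ remains zero on every short continuation of the roll. Thus the terminal value of $\xi$ annihilates the differential of
\[
J\circ e^{s_nf_{\theta_n}}\circ\dots\circ e^{s_1f_{\theta_1}}
\]
for all $n$, all $\theta_i$ and all small $s_i\ge0$. Differentiating in the $s_i$ shows that it annihilates every differential of $\mathcal A$. This is a contradiction, so the chosen roll gives observability.

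\emph{Controllability.} Append two short constant pieces whose roll angles do not differ by a multiple of $\pi$. Suppose that an adjoint solution $p=(p_z,\bm p)$ satisfies $p\,\partial_\phi F\equiv0$. This means that $\bm p\cdot\bm\nu\equiv0$, where $\bm\nu=-\sin\phi\,\bm e_\gamma+\cos\phi\,\bm e_\psi$. At the last switching time, the two values of $\bm\nu$ span $\bm v^\perp$. Hence $\bm p=\alpha\bm v$ at that time, for some $\alpha\in\R$.

Let $\bm f$ be the $\bm v$-component of $F$. Since $\bm v\cdot\dot{\bm\nu}=-\bm f\cdot\bm\nu$, each one-sided derivative at the switching time is
\[
0=\frac{d}{dt}(\bm p\cdot\bm\nu)=-\bm\nu\cdot\bigl(p_z\bm e_z+\alpha\nabla_{\bm v}(\bm v\cdot\bm f)\bigr),\qquad
\bm v\cdot\bm f=-k_DV^3-gv_z+J .
\]
Therefore $(p_z-\alpha g+\alpha W'v_y)\bm e_z+\alpha W'v_z\bm e_y$ is a multiple of $\bm v$. As $v_x\ne0$, it vanishes. As $W'v_z\ne0$, we get $\alpha=0$ and then $p_z=0$. So $p\equiv0$.

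\emph{Polynomial roll.} Since $J_1(q_1)\ne0$, the function $\phi\mapsto dJ\cdot F(q_1,\phi)$ is a nonconstant trigonometric polynomial. Choose $|\phi_0|<\phi_{\max}$ where neither it nor its derivative vanishes. Approximate our roll in $L^1$ by polynomials that start at $\phi_0$ and respect the roll limit. The controllability and observability Gramians converge, so they are eventually nonsingular.
\end{proof}

\subsection{Closing a sustained flight into a cycle}
A sustained flight may pass through regions where its linearization is not controllable. The next lemma shows that the need to harvest energy nevertheless forces local controllability along it.

\begin{lemma}\label{lem:join}
Let $\bar q$ be a sustained flight with reserve. There is $\tau>0$ with the following property. For every $\varepsilon>0$ there is $\eta>0$ such that every state within $\eta$ of $\bar q(0)$ is joined to every state within $\eta$ of $\bar q(\tau)$ by a flight with reserve, of duration $\tau$, that stays within $\varepsilon$ of $\bar q$.
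\end{lemma}

\begin{proof}
Prescribe $z\in W^{2,\infty}$, $\psi\in W^{1,\infty}$ and $V(0)$, and solve the scalar equation
\begin{equation}\label{eq:scalar}
V\dot V=-k_DV^3-g\dot z+W'(z)\,\dot z\,\sqrt{V^2-\dot z^2}\,\sin\psi .
\end{equation}
This is the component of \eqref{eq:dyn} along $\bm v$. The other two components define $\ell$, so we obtain a flight. On a compact time interval, $q$ and $\ell$ depend continuously on these data in the uniform norm. Small changes of the data of $\bar q$ therefore preserve the reserve.

We claim that, for some $\tau$, arbitrarily small changes of $(z,\psi)$ supported in $(0,\tau)$ can strictly raise $V(\tau)$, and others can strictly lower it. By uniqueness for \eqref{eq:scalar}, a strict change in $V$ persists after the perturbation ends. So it suffices to find each kind of perturbation at some time. Note also that $\av J=\av{k_DV^3}>0$ by \eqref{eq:energy}.

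Suppose first that $\dot z\cos\psi\ne0$ at some time. A small bump in $\psi$ there can either increase or decrease $\dot z\sin\psi$. The comparison principle for \eqref{eq:scalar} gives the claim.

Otherwise, $\sin\psi=\pm1$ wherever $\dot z\ne0$. A small bump in $\psi$ where $J>0$ then lowers $V$, and such times exist. A small bump where $J<0$ raises $V$. It remains to raise $V$ when $\sin\psi=\operatorname{sgn}\dot z$ wherever $\dot z\ne0$.

The altitude is not eventually monotone, since otherwise $\int_0^\infty|J|\,dt<\infty$. So some climb is followed by a descent. Hence there are times $t_1<t_2$ with $\sin\psi(t_1)=1$, $\sin\psi(t_2)=-1$ and $|\sin\psi|<1$ in between. On this interval $\dot z=0$. Vary $z$ by $\zeta\in C_c^\infty(t_1,t_2)$, keeping $\psi$ fixed. The first variation $e$ of the energy satisfies
\[
\dot e=-3k_DV(e-g\zeta)+W'v_y\dot\zeta,\qquad e(t_1)=0 .
\]
With $\chi(t)=\exp\int_{t_1}^t3k_DV$, integration by parts gives
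\[
\chi(t_2)e(t_2)=\int_{t_1}^{t_2}\chi\,(W'v_y-g)\,\dot\zeta\,dt .
\]
The factor $\chi(W'v_y-g)$ is greater than $-g$ at $t_1$ and less than $-g$ at $t_2$. It is not constant, so $e(t_2)>0$ for some $\zeta$. This proves the claim.

Given $\varepsilon$, fix one raising and one lowering perturbation. Take them so small that all their convex combinations give flights with reserve within $\varepsilon/2$ of $\bar q$. Now take endpoints within $\eta$ of those of $\bar q$. Add a cubic polynomial to $z$ and an affine function to $\psi$, both of size $O(\eta)$, to match $(z,\dot z,\psi)$ at both ends. Use the prescribed $V(0)$. For small $\eta$, the prescribed $V(\tau)$ lies between the values produced by the two fixed perturbations. Some convex combination attains it.
\end{proof}

\begin{proposition}\label{prop:close}
Let $q$ be a sustained flight with reserve, let $h_1,\dots,h_n$ be continuous on $\mathcal E$, and let $\varepsilon>0$. There is a periodic roll-only flight in $\mathcal E$, with periodic Lipschitz $\phi$, that contains a regular arc and on which the mean of each $h_k$ exceeds $\av{h_k}-\varepsilon$.
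\end{proposition}

\begin{proof}
Let $K\subset\mathcal E$ be a compact neighborhood of the closure of the range of $q$. All flights below will be chosen in the interior of $K$. By the Arzel\`a--Ascoli theorem, there are times $t_j\to\infty$ such that $q(t_j+\cdot)$ converges locally uniformly to some $\bar q$. Equation \eqref{eq:dyn} is affine in $\ell$ and $\mathcal D$ is convex. Taking a weak-$*$ limit of the lifts therefore shows that $\bar q$ is a sustained flight with reserve.

Take $\tau$ and $\eta$ from Lemma~\ref{lem:join}. Fix $i$ such that, for all $j\ge i$, the states $q(t_j)$ and $q(t_j+\tau)$ are within $\eta/2$ of $\bar q(0)$ and $\bar q(\tau)$. Take $j$ much larger than $i$, and then take $q_1\in\mathcal O$ very close to $q(t_j)$. We form a loop from three pieces:
\begin{enumerate}
\item a regular arc of duration less than one, from $q_1$ to a state $q_2$ within $\eta$ of $\bar q(0)$;
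\item a flight with reserve from $q_2$ to the state $q_3$ defined next;
\item the flight that uses the original $\ell$ on $[t_i+\tau,t_j]$ and ends at $q_1$, with initial state $q_3$.
\end{enumerate}
The first piece exists by Lemma~\ref{lem:arc}. By continuous dependence, the third piece is as close to $q$ as we wish. In particular, $q_3$ is within $\eta$ of $\bar q(\tau)$, so Lemma~\ref{lem:join} supplies the second piece. The first two pieces last at most $\tau+1$. For large $j$, the mean of each $h_k$ on the loop thus exceeds $\av{h_k}-\varepsilon/2$.

On the last two pieces, $\ell$ lies in the convex hull of an arc $\{k_L(\cos\phi,\sin\phi):|\phi|\le\phi_1\}$ with $\phi_1<\phi_{\max}$. It is therefore a weak-$*$ limit of piecewise constant functions with values in that arc. These can be smoothed, with prescribed end values, by small changes in $L^1$. Bounded weak-$*$ convergence of the controls gives uniform convergence of the trajectories of a control-affine system; this is the classical relaxation argument \cite[Chapter 8]{AS}. Solving backward from $q_1$, we can thus replace these two pieces by an arbitrarily close roll-only flight. Its roll is smooth and matches that of the regular arc at both ends. Its initial state $q_2'$ is arbitrarily close to $q_2$.

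Finally, polynomials that vanish at both ends of the regular arc are dense in $L^1$. By controllability, four of them give independent first variations of its endpoint. By the inverse function theorem, adding a small combination of them to the roll moves the endpoint from $q_2$ to $q_2'$. The arc remains regular, and the loop closes.
\end{proof}

\section{Dynamic Soaring as a Stable Extremum Seeking System}\label{sec:esc}
\subsection{A necessary and sufficient condition, and optimality}
Let $\mathcal F_\sigma$ be the set of sustained flights with reserve for which $\av\lambda+\sigma>0$.

\begin{theorem}\label{thm:main}
Assume {\rm(W)}, and fix $k_L,k_D>0$, $\mathcal E$, $\phi_{\max}$ and $\sigma\ge0$. A stable ESC cycle exists if and only if $\mathcal F_\sigma\ne\emptyset$. In that case:
\begin{enumerate}[label={\rm(\alph*)}]
\item For every continuous $h:\mathcal E\to\R$, the supremum of $\av h$ over stable ESC cycles equals its supremum over $\mathcal F_\sigma$.
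\item The supremum of the decay rates of stable ESC cycles is $\frac15\sup_{\mathcal F_\sigma}(\av\lambda+\sigma)$.
\item Each stable ESC cycle persists, with unchanged dithers, under sufficiently small changes of $k_L$ and $k_D$ and sufficiently $C^2$-small changes of $W$. The perturbed wind need not be analytic.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Persistence.} Near a stable ESC cycle, the period map is a contraction of a small ball into its interior, in a suitable norm. The changes in (c) are $C^1$-small changes of this map, so the same remains true. This proves (c), and the cycle varies continuously.

\emph{Necessity.} In the coordinates $(z,V,\gamma,\psi)$, the model reads $\dot z=V\sin\gamma$ and
\begin{align*}
\dot V&=-k_DV^2-g\sin\gamma+W'V\sin\gamma\cos\gamma\sin\psi,\\
\dot\gamma&=k_LV\cos\phi-\frac gV\cos\gamma-W'\sin^2\gamma\sin\psi,\\
\dot\psi&=k_LV\frac{\sin\phi}{\cos\gamma}+W'\tan\gamma\cos\psi .
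\end{align*}
Since $J$ does not depend on $\phi$, the divergence of \eqref{eq:closed} is
\[
-2k_DV+\frac gV\sin\gamma-W'\sin\psi\,(\sin\gamma\cos\gamma+\tan\gamma)-\sigma
=-\lambda-\sigma-\frac{\dot V}{V}.
\]
By Liouville's formula, the monodromy matrix of a $T$-periodic solution has determinant
\begin{equation}\label{eq:det}
e^{-T(\av\lambda+\sigma)},
\end{equation}
whatever the dithers. A stable ESC cycle therefore has $0<r\le(\av\lambda+\sigma)/5$.

By (c), the cycle persists when $k_L$ is replaced by a slightly smaller constant $k_0$. The new cycle has lift $k_0(\cos\phi,\sin\phi)\in\mathcal D$, so it belongs to $\mathcal F_\sigma$. Letting $k_0\uparrow k_L$ also gives the inequalities ``$\le$'' in (a) and (b).

\emph{Sufficiency.} Take a flight in $\mathcal F_\sigma$, and apply Proposition~\ref{prop:close} to the functions $h$ and $\lambda$. We obtain a $T$-periodic roll-only flight $(q^*,\phi^*)$ on which both means are at most $\varepsilon$ below the original ones. For small $\varepsilon$, it satisfies $\Lambda:=\av\lambda+\sigma>0$. Put $J^*(t)=J(q^*(t))$. For any $T$-periodic $u_1$, define
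\begin{equation}\label{eq:u2}
u_2=\dot\phi^*+\sigma\phi^*-J^*u_1 .
\end{equation}
Then $(q^*,\phi^*)$ solves \eqref{eq:closed}, and the linearization along it is $\dot\xi=(A+u_1bc)\xi$.

Let the regular arc start at $t=0$, and let $\Phi$ be the fundamental matrix of $A$ with $\Phi(0)=\Id$. The fundamental matrix of $A+u_1bc$ is $\Phi X$, where
\[
\dot X=u_1BCX,\qquad X(0)=\Id,\qquad B=\Phi^{-1}b,\qquad C=c\,\Phi .
\]
Here $CB=cb=0$ and $\dot CB=-C\dot B=cAb$. On the regular arc, $B$ and $C$ are analytic. Controllability and observability say that their values span. Hence \eqref{eq:hyp} holds on a short interval $I=(0,t_0)$, on which also $\dot J^*\ne0$.

By \eqref{eq:det}, the matrix $X_*=e^{-\Lambda T/5}\Phi(T)^{-1}$ lies in $SL_5(\R)$. Proposition~\ref{prop:gain} gives $u_1\in C_c^\infty(I)$ with
\[
\int u_1\,dt=0,\qquad \int J^*u_1\,dt=\sigma\int_0^T\phi^*\,dt,
\]
and with $X(T)$ arbitrarily close to $X_*$. Extend $u_1$ periodically. By \eqref{eq:u2}, the pair $u_1,u_2$ is admissible. The monodromy matrix $\Phi(T)X(T)$ is arbitrarily close to $e^{-\Lambda T/5}\Id$. Thus $(q^*,\phi^*)$ is a stable ESC cycle with decay rate arbitrarily close to $\Lambda/5$. Letting $\varepsilon\to0$ gives ``$\ge$'' in (a) and (b).
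\end{proof}

A flight that climbs only windward and descends only leeward has $J\ge0$. Then $\lambda\ge3k_DV>0$, so the undamped law \eqref{eq:EP} covers all such sustained flights with reserve. Any other sustained flight with reserve belongs to $\mathcal F_\sigma$ for large $\sigma$. The hypothesis $W''\not\equiv0$ cannot be dropped. In an affine wind, \eqref{eq:closed} is invariant under translations in $z$, so every cycle has a Floquet multiplier equal to one.

\subsection{The minimum wind}
Put $k_R=(k_L^2+k_D^2)^{1/2}$. A steady wings-level glide in still air has $V^2=g/k_R$ and $|\sin\gamma|=k_D/k_R$. Its sink rate $v_s$ and the threshold $W_*$ are
\[
v_s=\sqrt g\;k_D\,k_R^{-3/2},\qquad W_*=108^{1/4}\,v_s .
\]
For the bird parameters of \cite{EP} with $C_L=1$, this gives $W_*\approx1.27$ m/s.

\begin{theorem}\label{thm:wind}\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item Let the wind be horizontal, with arbitrary dependence on position and time. Suppose that its values lie in a disc of diameter $\Delta$, where $0<\Delta<W_*$. Then every trajectory of the point-mass glider with $|\ell|\le k_L$ satisfies
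\[
z(t)\le\mathrm{const}-\frac{\Delta}{2\sqrt2}\Bigl(1-\frac{\Delta^2}{W_*^2}\Bigr)t .
\]
The same holds when $C_L$ and $C_D$ vary in time, if $v_s$ is replaced by its infimum.
\item Let $C_L\ge3C_D$, $\phi_{\max}\ge\pi/2$, $\sigma=0$ and $\mathcal E=\mathbb M$. Let $W(z)=\Omega(z/\delta)$, where $\Omega$ satisfies {\rm(W)}, and put $\Delta=\sup\Omega-\inf\Omega$. If $\Delta>W_*$, a stable ESC cycle exists for every sufficiently small $\delta>0$. If $\Delta\le W_*$, there is no sustained flight with $|\ell|\le k_L$ for any $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $w=\Delta/2$. Let $\bm u$ be the velocity of the glider in the frame moving with the center of the disc. Then $\bm u=\bm v+\bm w$, where $\bm w$ is horizontal and $|\bm w|\le w$. Newton's law is $\dot{\bm u}=\bm a-g\bm e_z$. Since $|\bm a|\le k_RV^2$,
\[
\bm a\cdot\bm v=-k_DV^3\le-\frac{v_s}{\sqrt g}|\bm a|^{3/2}.
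\]
This is the only aerodynamic fact that we use, so variable coefficients are also covered. The function $\mathcal H=gz+\frac12|\bm u+w\bm e_z/\sqrt2|^2$ satisfies
\[
\dot{\mathcal H}=\bm a\cdot\bm v+\bm a\cdot\Bigl(\bm w+\frac{w}{\sqrt2}\bm e_z\Bigr)-\frac{gw}{\sqrt2}
\le-\frac{v_s}{\sqrt g}|\bm a|^{3/2}+\sqrt{\tfrac32}\,w|\bm a|-\frac{gw}{\sqrt2}.
\]
Using $\max_{s\ge0}(c_1s-c_2s^{3/2})=4c_1^3/(27c_2^2)$, we get
\[
\dot{\mathcal H}\le-\frac{gw}{\sqrt2}\Bigl(1-\frac{4w^2}{W_*^2}\Bigr).
\]
Since $gz\le\mathcal H$, part (a) follows.

(b) Suppose that $\Delta\le W_*$. On any compact range of altitudes, $W$ varies by less than $W_*$. So (a) excludes sustained flight.

Suppose that $\Delta>W_*$. By Theorem~\ref{thm:main}, it suffices to construct a periodic flight with reserve and with $\av\lambda>0$. For $k_0\le k_L$, put
\[
k=(k_0^2+k_D^2)^{1/2},\qquad V_*^2=\frac{\sqrt3\,g}{k},\qquad
w=\frac{k_DV_*^3}{\sqrt2\,g},\qquad \beta=\frac{w^2}{V_*^2}=\frac{3k_D^2}{2k^2}.
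\]
At $k_0=k_L$ we have $2w=W_*$ and $\beta\le3/20$. Fix $k_0<k_L$ such that $2w<\Delta$ and $\beta\le1/5$. Put $U=(V_*^2-w^2)^{1/2}$. Choose $\bar W$ such that $[\bar W-w,\bar W+w]$ lies in the range of $\Omega$.

Let $\theta$ be a smooth $1$-periodic function with zero mean and $|\theta|\le1$. Let $\Theta$ be a primitive of $\theta$, which is also periodic. For a period $\tau>0$, prescribe
\[
z=\delta\,\Omega^{-1}\bigl(\bar W+w\theta(t/\tau)\bigr),\qquad v_z=\dot z,\qquad
v_y=w\theta(t/\tau)-\sqrt2\,g\tau\,\Theta(t/\tau).
\]
Equation \eqref{eq:dyn} then requires $\bm a=(\dot v_x,-\sqrt2g\theta,g+\ddot z)$. We obtain a flight exactly when $\bm a\cdot\bm v=-k_DV^3$, that is,
\begin{equation}\label{eq:vx}
v_x\dot v_x=-k_DV^3+\sqrt2\,g\theta v_y-(g+\ddot z)\dot z .
\end{equation}
As $\tau\to0$ and $\delta/\tau^2\to0$, this becomes $\dot v_x=G(v_x,\theta)+o(1)$, uniformly for $v_x$ near $U$, where
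\[
G(v_x,\theta)=\frac{\sqrt2\,gw\theta^2-k_D(v_x^2+w^2\theta^2)^{3/2}}{v_x}.
\]

When $\theta^2=1$, the function $G$ is positive for $0<v_x<U$ and negative for $v_x>U$. Fix a small $\eta>0$. Choose $\theta$ with $\theta^2$ so close to $1$ in $L^1$ that the mean of $G$ is positive at $U-\eta$ and negative at $U+\eta$. Choose $\tau$ small. For all sufficiently small $\delta$, the period map of \eqref{eq:vx} moves $U-\eta$ up and $U+\eta$ down. It therefore has a fixed point. This gives a periodic flight with $|v_x-U|\le2\eta$.

If $\eta$, $\tau$ and $\delta$ are taken small in this order, then $(\bm v,\bm a)$ stays arbitrarily close to the compact family
\[
\bm v=(U,w\theta,0),\qquad \bm a=(G(U,\theta),-\sqrt2g\theta,g),\qquad \theta\in[-1,1].
\]
So it suffices to check that $\ell\in\mathcal D$ on this family. Put $s=1-\theta^2$. Then $V^2=V_*^2(1-\beta s)$ and
\[
G(U,\theta)=\frac{\sqrt2\,gw}{U}\bigl[(1-s)-(1-\beta s)^{3/2}\bigr].
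\]
The bracket lies in $[-s,0]$, so $G^2\le2g^2s^2\beta/(1-\beta)\le g^2s/2$. Hence
\[
|\bm a|^2\le g^2\bigl(3-\tfrac32s\bigr)\le3g^2(1-\beta s)^2=k^2V^4 .
\]
Since $|\bm a|^2=(|\ell|^2+k_D^2)V^4$, we get $|\ell|\le k_0<k_L$. Also $\ell_1=g/V^2>0$. Thus the flight has reserve. Finally, $\gamma\to0$ uniformly as $\delta\to0$, so the second expression in \eqref{eq:lambda} gives $\av\lambda>0$.
\end{proof}

The strength of the wind need not be known to the bird.

\begin{corollary}\label{cor:universal}
Let $C_L\ge3C_D$, $\phi_{\max}\ge\pi/2$, $\sigma=0$ and $\mathcal E=\mathbb M$. Fix any $W_1>W_*$. For every sufficiently small $\delta$, there is one admissible pair of dithers that gives a stable ESC cycle in the wind $W_0(1-e^{-z/\delta})$, $z>0$, for every $W_0\ge W_1$. The same pair gives a stable ESC cycle in the logistic wind $W_0/(1+e^{-z/\delta})$ for all sufficiently large $W_0$.
\end{corollary}

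\begin{proof}
Take the dithers given by Theorem~\ref{thm:wind}(b) for the exponential wind of strength $W_1$. The system \eqref{eq:closed} depends on the wind only through $W'$. Substitute $z=\tilde z+\delta\log(W_0/W_1)$. In the exponential case, $W'$ becomes $(W_1/\delta)e^{-\tilde z/\delta}$. So the original cycle, translated upward, is again a stable ESC cycle. In the logistic case, $W'$ becomes
\[
\frac{W_1}{\delta}e^{-\tilde z/\delta}\Bigl(1+\frac{W_1}{W_0}e^{-\tilde z/\delta}\Bigr)^{-2}.
\]
As $W_0\to\infty$, this converges to the same function in $C^1$ on compact sets. Theorem~\ref{thm:main}(c) applies.
\end{proof}

\subsection{The extremum seeking mechanism: this approach and others}
In Lie bracket ESC \cite{Durr}, the dithers extract a gradient, and the gradient selects the optimum. The cycles constructed here work differently. Drag and energy harvesting contract phase volume at the mean rate $\av\lambda$. Along a given cycle, the dithers cannot change this total, but they can distribute it evenly over all five directions. Since $h$ in Theorem~\ref{thm:main} is arbitrary, the law can stabilize poor cycles as well as good ones. Optimality is therefore a property of the dithers, and is not guaranteed by the form of the law.

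Stabilization by a periodic output gain is the subject of a problem posed by Brockett \cite{Brockett}; see \cite{Leonov,MA} for time-invariant linear plants. Proposition~\ref{prop:gain} is the time-varying statement, with constraints on the means, that DS requires. The use of specially chosen trajectories with controllable and observable linearizations comes from Coron \cite{Coron} and Sontag \cite{Sontag}, and the rank condition in Lemma~\ref{lem:arc} is that of Hermann and Krener \cite{HK}. The output feedback in \cite{Coron} is dynamic and stabilizes an equilibrium. Here the controller is restricted to the form \eqref{eq:EP}, and the orbit to be stabilized has to be constructed.

\section{Conclusions}
For the point-mass model with constant lift coefficient and winds satisfying (W), we have characterized when the law of Eisa and Pokhrel can sustain locally stable soaring. With suitable dithers, it loses nothing in mean performance against sustained flights with lift reserve and positive mean contraction. For glide ratios of at least three, its wind threshold in the thin-shear limit is the same as that of any other roll control, namely $108^{1/4}$ times the sink rate. It remains open whether comparable results hold for sinusoidal dithers, under a roll rate limit, or with a prescribed large basin of attraction.

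\appendix
\section{Prescribing the means of the dithers}\label{app:mean}
We prove Proposition~\ref{prop:gain}. Put $\bm m(t)=(1,j(t))$. The \emph{moment} of a sequence of kicks of sizes $a_i$ at times $t_i$ is $\sum a_i\bm m(t_i)$. We first construct two groups of kicks that change the moment while leaving the product almost unchanged.

Fix $t\in I$ and write $\kappa=\kappa(t)$. Place kicks at the times $t+i\varepsilon$, $i=1,\dots,4$, and let $B_i,C_i$ be the values of $B,C$ there. The product of the first three is $\Id+\sum_{i\ge l}c_{il}B_iC_l$, where
\[
c_{ii}=a_i,\quad c_{21}=a_2a_1C_2B_1,\quad c_{32}=a_3a_2C_3B_2,\quad
c_{31}=a_3a_1\bigl(C_3B_1+a_2(C_3B_2)(C_2B_1)\bigr).
\]
Moreover, $C_iB_l=(i-l)\kappa\varepsilon+O(\varepsilon^2)$.

\emph{Type I.} Take $a_1=a_2=a_3=a=-3/(\kappa\varepsilon)$. Then $c_{il}=a\,d_{il}+O(1)$, with $d_{ii}=1$, $d_{21}=d_{32}=-3$ and $d_{31}=3$. We have
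\[
\sum d_{il}=\sum i\,d_{il}=\sum l\,d_{il}=0 .
\]
Taylor expansion of $B_iC_l$ shows that the product is $\Id+\beta_\varepsilon N(t)+O(\varepsilon)$, with $\beta_\varepsilon$ bounded. Take $a_4=-\beta_\varepsilon$. The product of the four kicks tends to $\Id$, and their moment is $-9\bm m(t)/(\kappa\varepsilon)+O(1)$.

\emph{Type II.} Fix $r\ge0$, and take $(a_1,a_2,a_3)=(a,-2a,a)$ with $2a^2\kappa\varepsilon=r$. The terms with $i=l$ form a second difference of size $O(a\varepsilon^2)$. The other coefficients satisfy $c_{21},c_{32}\to-r$ and $c_{31}\to r$. So the product tends to $\Id-rN(t)$. This is the familiar effect of a fast vibration \cite{Meerkov}. With $a_4=r$, the product of the four kicks tends to $\Id$, and their moment tends to $r\bm m(t)$.

Now split $I$ into three consecutive subintervals. On the first, use Lemma~\ref{lem:kicks} to approximate the desired matrix. In the second, fix $t_1<t_2<t_3$. Since $j$ is strictly monotone, $\bm m(t_2)$ is interior to the cone spanned by $\bm m(t_1)$ and $\bm m(t_3)$. Place a group of type I at $t_2$. For small $\varepsilon$, the moment still needed to reach $\mu$ is a large positive multiple of $\bm m(t_2)$ plus a bounded vector. It therefore lies in this cone. Fix such an $\varepsilon$. Groups of type II at $t_1$ and $t_3$ then supply the missing moment with arbitrarily small error.

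Replace every kick by a narrow smooth pulse with the same integral. This changes the product and the moment arbitrarily little. Finally, correct the remaining error in the moment by a small combination of two fixed bumps with independent moments, supported in the third subinterval. The transition matrix across that subinterval tends to $\Id$ with the error. This proves the proposition. \qed

\section{Four independent functions obtained from the energy gain}\label{app:rank}
We show that the Jacobian determinant of $(J,J_1,J_2,F_0J)$ with respect to $(z,\bm v)$ is not identically zero. Put $s=W'(z)$, $X=V^2$ and $r=v_y^2+v_z^2$. With gradients taken in $\bm v$,
\[
\Gamma(h_1,h_2)=X^2\,\nabla h_1\cdot\nabla h_2-X(\bm v\cdot\nabla h_1)(\bm v\cdot\nabla h_2).
\]
This is a derivation in each argument, and it annihilates functions of $(z,V)$. From $J=sv_yv_z$ we obtain $\Gamma(J,r)=4J(X^2-Xr)$, and
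\begin{align*}
J_1&=s^2X^2r-4XJ^2,\\
J_2&=4JQ,\qquad Q=s^2X^4-3s^2X^3r+8X^2J^2,\\
F_0J&=\bigl(W''v_yv_z^2-2k_DVJ\bigr)+s^2v_z^2-gsv_y .
\end{align*}
The functions $J,J_1,J_2$ are homogeneous in $\bm v$. The three displayed parts of $F_0J$ have degrees $3$, $2$ and $1$. The Jacobian is thus a sum of three homogeneous terms of different degrees. It suffices to show that the Jacobian of $(J,J_1,J_2,sv_y)$ is not identically zero.

Where $W''v_x\ne0$, the functions $P=sv_y$, $v_z$, $X$ and $Y=s^2$ are local coordinates. In these coordinates, $J=Pv_z$ and
\[
J_1=X^2(P^2+Yv_z^2)-4XP^2v_z^2,\qquad
Q=YX^4-3X^3(P^2+Yv_z^2)+8X^2P^2v_z^2 .
\]
Up to sign, the Jacobian of $(J,J_1,J_2,P)$ is $4PJ\,\partial(J_1,Q)/\partial(X,Y)$. The last factor is a polynomial that equals $2X^5P^2$ at $v_z=0$. Hence the Jacobian is a nonzero polynomial, as required.

\end{document}
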